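# When Higher Derivatives Guarantee the Karush–Kuhn–Tucker Theorem: Weakest Constraint Qualifications and the Limits of *p*-Regularity

Claude

*Autonomous unpublished manuscript*

**Abstract** We study constraint qualifications that use only the derivatives of order at most $p$ at a solution, for finitely many inequality constraints in $\mathbb R^n$ and continuously differentiable objectives. We find the weakest such qualification for every $p$ and every class $C^k$ of constraints, $k\ge p$. For $p\ge2$ there are exactly two answers, one for $k=p$ and one for all $k>p$. Then we prove two lower bounds for the method of $p$-regularity. For even $p$, the derivatives can guarantee the Karush–Kuhn–Tucker theorem for $C^{p+1}$ constraints without guaranteeing any nonzero tangent direction. For $p=3$, an indispensable direction may be reachable by smooth feasible arcs only if they have multiplicity at least $2^{n-2}$. Finally, we determine the exact range of validity of a two-sided 2-regularity theorem of Brezhneva and Tret'yakov, which fails from dimension five on.

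**Keywords** Degenerate constraints · Constraint qualifications · $p$-regularity · Borsuk–Ulam theorem

**Mathematics Subject Classification** 90C30 · 90C46 · 58A20

## 1 Introduction

Brezhneva and Tret'yakov [1] showed that higher derivatives of the constraints can secure the classical Karush–Kuhn–Tucker (KKT) conditions where the Mangasarian–Fromovitz constraint qualification (MFCQ) fails. Their assumptions for this purpose involve only the derivatives of order at most $p$ at the solution, and they single out a direction $h$ that is tangent to the feasible set. Our first goal is to find how far such assumptions can be weakened. Our second goal is to decide whether regularity along a direction can reach that limit.

Without a restriction on the data used, the weakest constraint qualification is Guignard's condition [2, 3], which cannot in general be read from finitely many derivatives. Conditions that can be read from them are developed in [1, 4–7], and generic degeneracies are classified in [8]. We obtain necessary and sufficient conditions, with no assumption of genericity or block structure. Throughout, the space is finite dimensional, the constraints are inequalities, and the objectives are of class $C^1$.

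Section 2 states the problem. In Sect. 3, we find the weakest qualifications of order $p$ by constructing worst-case constraints with prescribed derivatives. For $C^2$ constraints with $p=2$, and in the absolutely degenerate case, the answers are explicit. In Sect. 4, we show that, for smooth constraints and even $p$, the weakest qualification need not provide any tangent direction. The proof uses a new topological qualification, whose threshold is sharp. Section 5 gives an exponential lower bound for $p=3$, which limits the extension to $p>2$ asked for in [1, Sect. 9]. In Sect. 6, we show that Theorem 4.2 of [1] is false in general and find exactly when it is true. Examples, a comparison with earlier work, and conclusions occupy Sects. 7–9.

## 2 Formulation of the Problem

Consider the problem
$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad g(x)=(g_1(x),\dots,g_m(x))\le0. \tag{1}$$
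We place the point under study at the origin and discard the inactive constraints, so that $g(0)=0$. The KKT conditions then read
$$-f'(0)\in\operatorname{cone}\{g_1'(0),\dots,g_m'(0)\}. \tag{2}$$
We call $g$ *qualified* if (2) holds for every $f\in C^1$ for which $0$ is a local minimizer of (1).

A *$p$-jet*, $p\ge1$, is a polynomial mapping $P:\mathbb R^n\to\mathbb R^m$ of degree at most $p$ with $P(0)=0$. For $p\le k\le\infty$, a *$C^k$ realization* of $P$ is a mapping $g$, of class $C^k$ near $0$, with $g(x)=P(x)+o(\|x\|^p)$.

**Definition 2.1** The class $\mathcal Q(p,k)$ consists of the $p$-jets, with any $n$ and $m$, all of whose $C^k$ realizations are qualified.

Membership in $\mathcal Q(p,k)$ is a constraint qualification for $C^k$ constraints. It uses only the derivatives of order at most $p$ at $0$, and it is implied by every other qualification of this kind. It is therefore the *weakest constraint qualification of order $p$* for $C^k$ constraints. The classes $\mathcal Q(p,k)$ are nondecreasing in $k$.

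*Notation:* Vector inequalities, strict or not, are componentwise, and $\mathbf 1=(1,\dots,1)$. Put
$$A:=P'(0),\qquad L:=\{h: Ah\le0\},\qquad N:=\ker A .$$
The tangent cone $T(g)\subseteq L$ consists of the vectors $h$ such that $g(t_\nu h_\nu)\le0$ for some $t_\nu\downarrow0$ and $h_\nu\to h$. A linear form is *admissible* if it is positive somewhere on $L$. A set $M\subseteq L$ *generates* $L$ if every admissible form is positive somewhere on $M$. Equivalently, the closed convex cone spanned by $M$ is $L$.

We use the Gould–Tolle theorem [3] in the following form:
$$g\text{ is qualified}\iff T(g)\text{ generates }L. \tag{3}$$
Indeed, the vectors $-f'(0)$ for the $C^1$ objectives in question fill the polar of $T(g)$ [9, Proposition 6.5 and Theorem 6.11]. By the Farkas lemma, the cone in (2) is the polar of $L$.

## 3 The Weakest Constraint Qualifications of Order *p*

### 3.1 Constraints of Class $C^p$

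Let $D_p(g)$ be the set of vectors $h$ for which there exist $\delta>0$, $t_\nu\downarrow0$, and $h_\nu\to h$ such that
$$g(t_\nu h_\nu)\le-\delta t_\nu^p\mathbf 1. \tag{4}$$
This set lies in $T(g)$ and is unchanged when a term $o(\|x\|^p)$ is added to $g$.

For $0<\|x\|<1$, define
$$\theta_p(x):=\frac{\|x\|^p}{\log(1/\|x\|)},\qquad \theta_p(0):=0 .$$
The derivatives of $\theta_p$ of order $j\le p$ are $O(\|x\|^{p-j}/\log(1/\|x\|))$. Hence $\theta_p$ is of class $C^p$ and has zero $p$-jet. This one perturbation is the worst case for all jets.

**Theorem 3.1** *Let $P$ be a $p$-jet and $g^*:=P+\theta_p\mathbf 1$. For every $C^p$ realization $g$ of $P$,*
$$T(g^*)=\operatorname{cl}D_p(P)\cup\{0\}\subseteq T(g).$$
*Consequently, $P\in\mathcal Q(p,p)$ if and only if $D_p(P)$ generates $L$.*

*Proof* The cone $T(g)$ is closed and contains $D_p(g)=D_p(P)$. This proves the inclusion, also for $g=g^*$.

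Now let $h\notin\operatorname{cl}D_p(P)\cup\{0\}$. Take a closed ball $B$ centered at $h$ and disjoint from that set, and put
$$\mu(t):=\max_{u\in B}\ \max\Big\{0,\ \min_i\big(-P_i(tu)\big)\Big\}.$$
If $\mu(t_\nu)\ge\delta t_\nu^p$ for some $\delta>0$ and $t_\nu\downarrow0$, then a cluster point of the maximizers belongs to $B\cap D_p(P)$. Hence $\mu(t)=o(t^p)$.

The function $\mu$ is semialgebraic. A semialgebraic function of one variable either vanishes for all small $t>0$ or is asymptotic to $ct^a$, with $c\ne0$ and $a$ rational [10]. Thus $\mu(t)=O(t^a)$ for some $a>p$. It follows that $\mu(t)<\theta_p(tu)$ for all $u\in B$ and all small $t>0$. None of these points $tu$ is feasible for $g^*$, so $h\notin T(g^*)$. The last assertion follows from (3). □

For $p=2$, the sequences in (4) can be eliminated.

**Corollary 3.1** *A 2-jet $P$ belongs to $\mathcal Q(2,2)$ if and only if $L$ is generated by*
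$$D_2(P)=\big\{h\in L:\ \langle\lambda,P''(0)[h]^2\rangle<0\ \text{ whenever }\lambda\ge0,\ \lambda\ne0,\ A^T\lambda=0\big\}. \tag{5}$$
*Otherwise, the KKT theorem fails for $g^*$ and a quadratic objective.*

*Proof* By Motzkin's theorem of the alternative, the condition involving $\lambda$ is equivalent to
$$Aw+P''(0)[h]^2<0\quad\text{for some }w. \tag{6}$$
If $h\in L$ satisfies (6), then the parabola $th+t^2w/2$ gives (4). Conversely, (4) yields $A(2h_\nu/t_\nu)+P''(0)[h_\nu]^2\le-2\delta\mathbf 1$. So (6) holds with $w=2h_\nu/t_\nu$ for large $\nu$. This proves (5).

Suppose that an admissible form $\ell$ is nonpositive on $D_2(P)$. Let $x\neq0$ be small and feasible for $g^*$. The positive part of $Ax$ is $O(\|x\|^2)$, so Hoffman's error bound for linear inequalities gives $h\in L$ with $\|x-h\|=O(\|x\|^2)$. Then
$$A(2x)+P''(0)[h]^2\le\big(-2\theta_2(x)+O(\|x\|^3)\big)\mathbf 1<0 .$$
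Thus $h\in D_2(P)$, and $\ell(x)\le K\|x\|^2$ for a constant $K$. The origin is a local minimizer for $f=-\ell+K\|x\|^2$, and (2) fails. □

### 3.2 Smoother Constraints

The mapping $g^*$ is not of class $C^{p+1}$, so smoother constraints may admit weaker qualifications. The next theorem shows that only one additional derivative can matter.

**Theorem 3.2** *Let $P$ be a $p$-jet, and let $R$ range over the homogeneous polynomial mappings $\mathbb R^n\to\mathbb R^m$ of degree $p+1$, including zero. The following are equivalent:*

(a) $P\in\mathcal Q(p,p+1)$;

(b) $P\in\mathcal Q(p,\infty)$;

(c) *$P+R$ is qualified for every $R$;*

(d) *$D_{p+1}(P+R)$ generates $L$ for every $R$.*

*Proof* The implications (a)⇒(b)⇒(c) are immediate. Assume (c), and fix $R$ and an admissible form $\ell$. The mapping $P+R+\ell^{p+1}\mathbf 1$ is qualified, so it has a tangent vector $h$ with $\ell(h)>0$. The corresponding feasible points satisfy
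$$(P+R)(t_\nu h_\nu)\le-t_\nu^{p+1}\ell(h_\nu)^{p+1}\mathbf 1 .$$
Hence $h\in D_{p+1}(P+R)$, which proves (d).

Finally, a $C^{p+1}$ realization has the form $g=P+R+o(\|x\|^{p+1})$. Therefore $D_{p+1}(P+R)\subseteq T(g)$, and (d) implies (a). □

In the absolutely degenerate case of [1, Sect. 3], smoothness plays no role.

**Corollary 3.2** *Let $P$ be homogeneous of degree $p$, and let $k\ge p$. Then $P\in\mathcal Q(p,k)$ if and only if $\{h:P(h)<0\}$ generates $L$. For even $p$, this holds if and only if $P(h)<0$ for some $h$.*

*Proof* Sufficiency follows from $D_p(P)=\{P<0\}$. Conversely, let an admissible form $\ell$ be nonpositive on $\{P<0\}$. Then $P(x)+\ell(x)^{p+1}\mathbf 1\le0$ implies $\ell(x)\le0$, so this realization is not qualified. For even $p$, the set $\{P<0\}$ is open and symmetric. It generates $L=\mathbb R^n$ exactly when it is nonempty. □

For $p=1$, this gives the familiar alternative: MFCQ holds or $L=\{0\}$. For even $p$, it gives the weakest possible replacement of order $p$ for assumption (5) of [1].

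## 4 Regularity along a Direction for Smooth Constraints

A *common tangent direction* of a $p$-jet is a vector $h\ne0$ that belongs to $T(g)$ for all its $C^{p+1}$ realizations $g$. The vector $h$ in Theorems 3.1 and 4.1 of [1] has this property. By our Theorem 3.1, every jet in $\mathcal Q(p,p)$ with $L\ne\{0\}$ has such a direction. We now decide when this remains true in $\mathcal Q(p,p+1)$.

### 4.1 When a Common Tangent Direction Exists

**Theorem 4.1** *Let $P\in\mathcal Q(p,p+1)$ and $L\ne\{0\}$. If $p$ is odd or $\dim N\le1$, then $P$ has a common tangent direction.*

*Proof* We first choose an admissible form $\ell$ and a homogeneous polynomial $\rho$ of degree $p+1$ such that
$$\rho(h)>0\quad\text{whenever } h\in L\setminus\{0\}\text{ and }\ell(h)\ge0. \tag{7}$$
For odd $p$, take any admissible $\ell$ and $\rho=\|x\|^{p+1}$. For the other cases, note that $\ell_0(h):=-\sum_i(Ah)_i$ vanishes on $N$ and is positive on $L\setminus N$. If $N=\{0\}$, take $\ell=\ell_0$ and $\rho=\ell_0^{p+1}$. If $N$ is spanned by $e\ne0$, take $\ell=\langle e,\cdot\rangle$ and $\rho=(\ell+\ell_0)^{p+1}$.

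For every positive integer $\nu$, the realization $g^\nu:=P+\nu\rho\mathbf 1$ is qualified. It has a unit tangent vector $h_\nu$ with $\ell(h_\nu)>0$. Passing to a subsequence, let $h_\nu\to h$. By (7), $\rho(h)>0$.

Any $C^{p+1}$ realization $g$ satisfies $g(x)\le P(x)+K\|x\|^{p+1}\mathbf 1$ near $0$, for some $K$. For large $\nu$, we have $\nu\rho(h_\nu)>K$. Then $g(tu)\le g^\nu(tu)$ for $u$ near $h_\nu$ and small $t>0$, so $h_\nu\in T(g)$. Since $T(g)$ is closed, $h\in T(g)$. □

### 4.2 When No Common Tangent Direction Exists

Theorem 4.1 fails in every remaining case.

**Theorem 4.2** *For every even $p$ and every $d\ge2$, there is a jet in $\mathcal Q(p,p+1)$ with $\dim N=d$ that has no common tangent direction. Each nonzero vector is excluded from the tangent cone of some polynomial realization.*

The proof needs a qualification that does not specify a direction. The *genus* $\gamma(Z)$ of a symmetric set $Z$ is the least $j$ for which there is a continuous odd mapping $Z\to\mathbb R^j\setminus\{0\}$, with $\gamma(\emptyset)=0$. The same definition applies to any space with a fixed-point-free involution. The Borsuk–Ulam theorem states that $\gamma(S^{d-1})=d$ [11].

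**Lemma 4.1** (Genus qualification) *Let $p$ be even and $r<m$. Suppose that the components $P_j$, $j>r$, of a $p$-jet are homogeneous of degree $p$ and nonpositive on $L$. Let $Z$ be the set of unit vectors $h\in N$ for which there exist $\xi,\eta$ such that*
$$\begin{gathered}\langle P_i'(0),\xi\rangle+P_i''(0)[h]^2<0,\qquad \langle P_i'(0),\eta\rangle+P_i''(0)[h]^2<0,\qquad i\le r,\\ \langle P_j'(h),\xi\rangle<0<\langle P_j'(h),\eta\rangle,\qquad j>r.\end{gathered} \tag{8}$$
*If $\gamma(Z)>m-r$, then $P\in\mathcal Q(p,p+1)$.*

*Proof* Replacing $h$ by $-h$ interchanges $\xi$ and $\eta$, so $Z$ is symmetric. Write a $C^{p+1}$ realization as $g=P+R+o(\|x\|^{p+1})$, with $R$ homogeneous of degree $p+1$. The mapping $(R_{r+1},\dots,R_m)$ is odd, so it vanishes at some $h\in Z$.

Take $\xi$ from (8). For $u\in L$ and $x(t)=tu+t^2\xi/2$, we have
$$\begin{aligned}g_i(x(t))&=t(Au)_i+\tfrac{t^2}{2}\big(\langle P_i'(0),\xi\rangle+P_i''(0)[u]^2\big)+o(t^2),&& i\le r,\\ g_j(x(t))&=t^pP_j(u)+t^{p+1}\big(\tfrac12\langle P_j'(u),\xi\rangle+R_j(u)\big)+o(t^{p+1}),&& j>r.\end{aligned}$$
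In each line, the first term is nonpositive, and the second is negative if $u$ is close to $h$. Thus all $u\in L$ near $h$ belong to $T(g)$. The same holds near $-h$, with $\eta$ in place of $\xi$.

For $v\in L$ and small $\varepsilon>0$, both $h+\varepsilon v$ and $-h+\varepsilon v$ are therefore tangent. Their sum is $2\varepsilon v$, so $T(g)$ generates $L$. □

We apply the lemma to the following family. Let $x=(y,w)\in\mathbb R^d\times\mathbb R^d$, let $q$ be a finite, possibly empty, list of quadratic forms on $\mathbb R^d$, and let $s\ge1$. Consider the $p$-jet with components
$$\pm w_i-\|y\|^2\quad(i=1,\dots,d),\qquad q(y),\qquad \|y\|^{p-2}\langle y,w\rangle\quad(s\text{ copies}). \tag{9}$$
The copies may have different higher-order terms in a realization. Here $L=N=\mathbb R^d\times\{0\}$, which we identify with $\mathbb R^d$. Take $r=m-s$. For $h=(u,0)$, the choice $\xi=(0,-u)$, $\eta=(0,u)$ shows that
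$$Z=\{u\in S^{d-1}:q(u)<0\}.$$

Given linear forms $\ell_1,\dots,\ell_s$ on $\mathbb R^d$ and $K>0$, add $K\|y\|^p\ell_j(y)$ to the $j$th copy. A nonzero feasible point of this polynomial realization has $y\ne0$ and $|\langle y,w\rangle|\le\sqrt d\,\|y\|^3$. Hence $u=y/\|y\|$ satisfies
$$q(u)\le0,\qquad K\ell_j(u)\le\sqrt d,\quad j=1,\dots,s. \tag{10}$$

*Proof (Theorem 4.2)* Take $s=1$ and the empty list $q$. Then $\gamma(Z)=d>1$, and Lemma 4.1 applies. Given $u_0\in S^{d-1}$, choose $\ell_1=\langle u_0,\cdot\rangle$ and $K>\sqrt d$. By (10), the vector $(u_0,0)$ is not tangent for the resulting realization. Vectors outside $L$ are never tangent. □

The threshold in Lemma 4.1 cannot be improved for any finite equivariant homotopy type of $Z$.

**Theorem 4.3** *Let $Y$ be a nonempty finite simplicial complex with a simplicial involution that fixes no point. There are $d$ and $q$ such that $Z$ is equivariantly homotopy equivalent to $Y$ and, for all even $p$ and all $s\ge1$, the jet (9) belongs to $\mathcal Q(p,p+1)$ if and only if $s<\gamma(Y)$.*

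*Proof* Put $\gamma=\gamma(Y)$, and choose a continuous odd mapping $\varphi:Y\to S^{\gamma-1}$. After sufficiently many barycentric subdivisions, any pairwise adjacent vertices span a simplex, and $\varphi$ varies by less than $1$ on each simplex. In particular, no simplex contains opposite vertices.

Label the vertices $\pm v_1,\dots,\pm v_d$. Send $\pm v_i$ to $\pm e_i\in\mathbb R^d$, extend linearly on simplices, and project radially to the sphere. This identifies $Y$ with
$$\{u\in S^{d-1}:\ \sigma u_iu_j\le0\text{ for all }(i,j,\sigma)\in E\},$$
where $E$ lists the triples with $i<j$ and $\sigma=\pm1$ for which $v_i$ and $\sigma v_j$ are not adjacent. The linear mapping $\Phi(u):=\sum_iu_i\varphi(v_i)$ has no zero on $Y$. Indeed, each of its values there is a positive combination of unit vectors with pairwise positive inner products.

Let $q$ consist of the forms $\sigma y_iy_j-\varepsilon^2\|y\|^2$, $(i,j,\sigma)\in E$. Then $Y\subseteq Z$. The compact sets $Z^+:=\{u\in S^{d-1}:q(u)\le0\}$ decrease to $Y$ as $\varepsilon\downarrow0$. Fix $0<\varepsilon\le1/(2\sqrt d)$ so small that $\max_j|\Phi_j|\ge c>0$ on $Z^+$.

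*Homotopy type.* For $u\in Z$ and $0\le\tau\le\varepsilon$, put
$$u_i^\tau:=\operatorname{sign}(u_i)\max\{|u_i|-\tau,0\},\qquad F_\tau(u):=u^\tau/\|u^\tau\|.$$
We have $\|u^\tau\|\ge1-\tau\sqrt d>0$, and hence $\|u^\tau\|^2\ge1-\tau/\varepsilon$. Let $(i,j,\sigma)\in E$. If $\sigma u_iu_j\le0$, this inequality persists. Otherwise, one of $|u_i|,|u_j|$ is less than $\varepsilon$, so
$$\sigma u_i^\tau u_j^\tau\le(1-\tau/\varepsilon)\,\sigma u_iu_j .$$
Consequently, $F_\tau(Z)\subseteq Z$, $F_\tau(Y)\subseteq Y$, and $F_\varepsilon(Z)\subseteq Y$. The homotopy $F_\tau$ is odd and starts at the identity. Thus $Y\subseteq Z$ is an equivariant homotopy equivalence, and $\gamma(Z)=\gamma$.

*Threshold.* For $s<\gamma$, apply Lemma 4.1. For $s\ge\gamma$, take $\ell_j=\Phi_j$ for $j\le\gamma$, take $\ell_j=0$ for $j>\gamma$, and let $K>\gamma\sqrt d/c$. By (10), a nonzero feasible point satisfies $\Phi_j(u)<c/\gamma$ for all $j$. Some $\Phi_j(u)$ must then be at most $-c$, so $\sum_j\Phi_j(y)<0$. Either this linear form is nonzero, or the origin is the only feasible point. In both cases, the tangent cone lies in a half-space of $L$, and the realization is not qualified. □

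## 5 An Exponential Lower Bound for *p* > 2

A *feasible arc of multiplicity $a$ with direction $h\ne0$* is a $C^\infty$ mapping $x(t)=t^ah+o(t^a)$ that is feasible for small $t\ge0$. By Corollary 3.1 and its proof, for a jet in $\mathcal Q(2,2)$ the directions of feasible parabolas of multiplicity one generate $L$. One more derivative changes this completely.

**Theorem 5.1** *For every $n\ge3$, there is a jet $P\in\mathcal Q(3,3)$ with $n$ variables, $2n-1$ constraints, and $L=\mathbb R^n$ that has the following property. For every $C^3$ realization, each feasible arc whose direction has a positive first coordinate has multiplicity divisible by $2^{n-2}$. In particular, the directions of feasible arcs of multiplicity less than $2^{n-2}$ do not generate $L$.*

*Proof* Write $x=(u,z,y_1,\dots,y_{n-2})$. Put $b_1=u^3$ and $b_i=uy_{i-1}$ for $i\ge2$. Let $P$ be given by the system
$$\pm uz-z^2-u^3\le0,\qquad u(4z^2-u^2)\le0, \tag{11}$$
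$$y_i^2-2b_i-z^2\le0,\qquad b_i-2y_i^2-z^2\le0,\qquad i=1,\dots,n-2. \tag{12}$$
All gradients vanish at $0$, so $L=\mathbb R^n$.

*The jet belongs to $\mathcal Q(3,3)$.* Substitution of the ray $th$ shows that $D_3(P)$ contains
$$h=(u,\pm1,y),\qquad u<0,\quad |u|+\|y\|\text{ sufficiently small}. \tag{13}$$
On the curve
$$u=t,\qquad z=0,\qquad y_i=t^{1+2^{-i}}, \tag{14}$$
we have $b_i=y_i^2$. Thus every component of $P$ is at most $-t^3$ for $0<t<1$, and $e_1\in D_3(P)$. A linear form that is nonpositive on the vectors (13) is a nonnegative multiple of $u$. If it is also nonpositive at $e_1$, it is zero. Theorem 3.1 gives $P\in\mathcal Q(3,3)$.

*Tangent directions with $u>0$.* Let $g$ be a $C^3$ realization, and let $(u,z,y)\in T(g)$ with $u>0$. The leading terms in (11) give $u|z|\le z^2$ and $2|z|\le u$, so $z=0$. The leading terms in (12) then give $y_1=0$, $y_2=0$, and so on. Hence the vector is a multiple of $e_1$.

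*Multiplicity.* Consider feasible points tending to $0$ with $u>0$ and $(z,y)=o(u)$. By (11),
$$|z|(u-|z|)\le u^3+o(u^3),$$
so $z=O(u^2)$. Now (12) yields
$$y_i^2\le2b_i+o(u^3),\qquad b_i\le2y_i^2+o(u^3). \tag{15}$$
Write $\asymp$ for equality up to positive constant factors. For $i=1$, (15) gives $|y_1|\asymp u^{3/2}$. If $i\ge2$ and $|y_{i-1}|\asymp u^{1+2^{1-i}}$, then $u^3=o(|b_i|)$. The first inequality in (15) forces $b_i>0$, and the two together give $y_i^2\asymp b_i$. By induction, $|y_i|\asymp u^{1+2^{-i}}$ for all $i$.

Along a feasible arc of multiplicity $a$ with such a direction, we obtain
$$|y_{n-2}(t)|\asymp t^{a(1+2^{2-n})}.$$
Since $y_{n-2}(t)$ is smooth, the exponent is an integer. Therefore $2^{n-2}$ divides $a$. □

**Remark 5.1** The obstruction depends only on the feasible set. If a system in the triangular form of [1, Sect. 6] is $p$-regular along $h$ in the sense of [1, Definition 6.1], then the rays $t(h+\varepsilon\xi)$ are locally feasible for small $\varepsilon>0$. Hence no smooth system with the same local feasible set as (11)–(12) is $p$-regular along $e_1$, for any $p$. Yet $e_1$ is, up to scaling, the only tangent direction that rules out the origin as a minimizer of $f=-u$.

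We can now complete the comparison of the smoothness classes.

**Theorem 5.2** *We have $\mathcal Q(1,1)=\mathcal Q(1,\infty)$. For every $p\ge2$,*
$$\mathcal Q(p,p)\subsetneq\mathcal Q(p,p+1)=\mathcal Q(p,p+2)=\dots=\mathcal Q(p,\infty).$$

*Proof* The equalities follow from Corollary 3.2 and Theorem 3.2. For even $p$, the jet of Theorem 4.2 has no common tangent direction, so it is not in $\mathcal Q(p,p)$.

Let $p\ge3$ be odd. Form a $p$-jet $P$ from (11)–(12), with $n=3$, by adding the constraint
$$uz^{p-1}-u^{p-1}y_1\le0. \tag{16}$$
Its left-hand side is a negative multiple of $t^p$ on each ray (13), and equals $-t^{p+1/2}$ on (14). These curves remain locally feasible under perturbations $O(\|x\|^{p+1})$. Hence $P\in\mathcal Q(p,p+1)$.

On the other hand, the form in (16) is homogeneous of degree $p$, so it is negative on $D_p(P)$. It vanishes at $e_1$, whose multiples are the only tangent vectors with $u>0$. Thus $D_p(P)\subseteq\{u\le0\}$, and $P\notin\mathcal Q(p,p)$ by Theorem 3.1. □

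## 6 The Exact Range of the Two-Sided 2-Regularity Condition

We recall the setting of [1, Sect. 4.1]. Let $g\in C^2$, $1\le r<m$, and $\|h\|=1$. Suppose that $a_i:=g_i'(0)\neq0$ for $i\le r$ and $g_j'(0)=0$ for $j>r$, and put $b_j:=g_j''(0)h$. All $a_i$ and $b_j$ are assumed to be orthogonal to $h$. Assumption 1 of [1] requires vectors $\xi,\eta$ with
$$\langle a_i,\xi\rangle<0,\qquad\langle a_i,\eta\rangle<0,\qquad\langle b_j,\xi\rangle<0<\langle b_j,\eta\rangle,\qquad i\le r<j. \tag{17}$$
Let $C:=\operatorname{cone}\{a_i\}$ and $B:=\operatorname{cone}\{b_j\}$. Theorem 4.2 of [1] asserts that $g$ is then qualified. It is stated under the convention that each $a_i$ and $b_j$ spans an extreme ray of $C+B$.

**Theorem 6.1** *Fix a unit vector $h$ and vectors $a_i,b_j\in h^\perp$ satisfying (17).*

(a) *All $C^2$ systems with these data are qualified if and only if*
$$(C+B)\cap(C-B)=C. \tag{18}$$

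(b) *Under the extreme-ray convention, (18) holds if $n\le4$, or $r\le2$, or $m-r=1$. For every $n\ge5$, $r\ge3$, and $m-r\ge2$, it fails for some data that satisfy the convention.*

*Proof* (a) Sufficiency is the argument of [1], which we recall. If $\langle a_i,d\rangle<0$ and $\langle b_j,d\rangle<0$ for all $i,j$, then the ray through $h+\varepsilon d$ is locally feasible for small $\varepsilon>0$. If $\langle a_i,d\rangle<0<\langle b_j,d\rangle$, the same is true of $-h+\varepsilon d$. By (17), both sets of vectors $d$ are nonempty. At a local minimizer, we obtain first $\langle f'(0),h\rangle=0$, and then $\langle f'(0),d\rangle\ge0$ on the closures of both sets. The Farkas lemma gives $-f'(0)\in(C+B)\cap(C-B)$.

For necessity, consider the system
$$g_i(x)=\langle a_i,x\rangle,\qquad g_j(x)=\langle h,x\rangle\langle b_j,x\rangle+\|x-\langle h,x\rangle h\|^2, \tag{19}$$
which has the prescribed data. A feasible point $x$ lies in the polar of $C+B$ if $\langle h,x\rangle>0$. It lies in the polar of $C-B$ if $\langle h,x\rangle<0$, and it is zero if $\langle h,x\rangle=0$. Hence the origin minimizes $-\langle v,x\rangle$ for every $v\in(C+B)\cap(C-B)$. For this objective, (2) means $v\in C$.

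(b) Let $v=c+b=c'-b'$ with $c,c'\in C$ and $b,b'\in B$. If $m-r=1$, then $v$ lies on the segment $[c,c']$, so $v\in C$. In general, put $w:=b+b'=c'-c$. If $w=0$, then $b=0$ by (17), and $v\in C$. Otherwise, $\langle w,\xi\rangle<0<\langle w,\eta\rangle$. So $w$ belongs to $\operatorname{span}C$ but not to $C\cup(-C)$, and $\dim C\ge2$.

If $\dim C=2$, then $C$ is generated by two of the $a_i$. After renumbering, $w=\alpha a_2-\beta a_1$ with $\alpha,\beta>0$. Then $a_2=(w+\beta a_1)/\alpha$ is not extreme, a contradiction. This settles $r\le2$ and $n\le3$.

It remains to treat $n=4$ and $\dim C=3$. Here $C+B$ is a cone in $h^\perp$ over a polygon whose vertices correspond to the $a_i$ and $b_j$. The plane orthogonal to $\eta$ separates the two kinds of vertices, so the $a$-vertices are consecutive. The diagonal joining the first and last of them defines a linear form $\ell$ with $\ell\ge0$ on $B$ and $(C+B)\cap\{\ell\le0\}=C$. Since $\ell(v)=\ell(c')-\ell(b')\le0$, we get $v\in C$.

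For the negative assertion, take $n=5$, $r=3$, $m=5$, and
$$h=e_5,\qquad a_i=e_i\quad(i=1,2,3),\qquad b_\pm=-e_1+e_2+e_3\pm e_4 .$$
Condition (17) holds with $\xi=-(1,1,1,0,0)$ and $\eta=-(3,1,1,0,0)$. Up to a factor, the only linear relation among the five generators is
$$2a_1+b_++b_-=2a_2+2a_3 .$$
Each side has at least two terms, so all generators are extreme. However,
$$e_1+e_2+e_3+e_4=2a_1+b_+=2a_2+2a_3-b_-$$
belongs to $(C+B)\cap(C-B)$ and not to $C$. Larger parameters are obtained by adding coordinates and repeating generators. □

## 7 Examples

**Example 7.1** This example illustrates Corollary 3.1. Let
$$P(x)=(-x_1,\ -x_2,\ 3x_1x_2-x_1^2-x_2^2).$$
Then $L=\mathbb R^2_+$, and the set (5) contains $e_1$ and $e_2$. All $C^2$ realizations are qualified. Theorem 4.1 of [1] does not apply, because $N=\{0\}$. Moreover, $(1,1)\in L$ is never tangent, so no condition implying Abadie's equality $T(g)=L$ applies either.

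**Example 7.2** Let $y,w\in\mathbb R^3$, and consider
$$\pm w_i\le\|y\|^2\quad(i=1,2,3),\qquad\langle y,w\rangle+\psi_j(y)\le0\quad(j=1,2).$$
For $\psi=0$, this is (9) with $p=2$, $d=3$, and $s=2$. By Lemma 4.1, every $C^3$ system with this 2-jet is qualified. In particular, this holds for
$$\psi=10\|y\|^2(y_1,\ y_2)\qquad\text{and}\qquad\psi=10\|y\|^2(y_3,\ -y_1-y_2-y_3).$$
Nevertheless, these two feasible sets meet only at the origin. At any other common point, (10) would give $u_i\le c$ and $-\sum_iu_i\le c$, where $c=\sqrt3/10$. Then $|u_i|\le3c$ and $\|u\|^2\le0.81$, although $\|u\|=1$.

The choice $\psi_1=\psi_2=2\|y\|^3$ has the same 2-jet and Lipschitz second derivatives. It leaves only the origin feasible, and (2) fails for $f=y_1$.

**Example 7.3** The counterexample of Sect. 6, written in the form (19), is
$$\begin{aligned}\min_{x\in\mathbb R^5}\ &-x_1-x_2-x_3-x_4\\ \text{s.t. }\ &x_1\le0,\quad x_2\le0,\quad x_3\le0,\\ &x_5(-x_1+x_2+x_3\pm x_4)+x_1^2+x_2^2+x_3^2+x_4^2\le0.\end{aligned}$$
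The origin is a global minimizer, and all hypotheses of [1, Theorem 4.2] hold. Every constraint gradient at $0$ has zero fourth coordinate, so there are no KKT multipliers.

## 8 Comparison with Other Results

The closest work is [1]. The use of both $h$ and $-h$ to recover the classical KKT conditions comes from that paper, and (8) is modeled on its Assumption 1. Corollaries 3.2 and 3.1 replace the sufficient conditions of its Theorems 3.1 and 4.1 by necessary and sufficient ones. Example 7.3 does not affect Theorem 4.1 of [1], whose additional assumption $B\cap\operatorname{span}C=\{0\}$ implies (18).

Condition (6) is Ben-Tal's second-order qualification in the direction $h$ [4], and the construction of a feasible parabola from it is classical. The new part of Corollary 3.1 is the converse: for $C^2$ constraints, no further information in the gradients and Hessians can help to guarantee the KKT theorem.

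Izmailov and Solodov [5] and Arutyunov, Avakov, and Izmailov [6] obtain tangent directions and generalized multiplier rules from 2-regularity along $h$. Roubal [12] recently derived higher-order covering estimates from regularity along a selected direction. By Theorem 4.2, for even $p$, no hypothesis on the $p$-jet that guarantees a particular nonzero tangent direction can cover all jets in $\mathcal Q(p,\infty)$ with $L\ne\{0\}$. The higher-order conditions of Benko, Červinka, and Hoheisel [7] imply metric subregularity, and hence Abadie's condition. They do not cover Example 7.1.

Hamada, Hayano, and Teramoto [8] decide Guignard's condition for the normal forms that occur in generic smooth families with at most four parameters. They also allow equality constraints, which we do not. Our criteria apply to inequality jets of arbitrary degeneracy.

Asking which properties are shared by all realizations of a jet is the viewpoint of the theory of sufficiency of jets; see Kuo [13] and, for extrema, Barone-Netto [14]. That theory also uses power lower bounds such as (4), and dependence on the smoothness class is a known phenomenon in it. The chain (12) adapts the repeated-power examples familiar from Łojasiewicz inequalities [15]. In our version, the denominators of the exponents grow while the order of the qualification stays equal to three. We are not aware of earlier versions of the characterizations and lower bounds proved here.

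## 9 Conclusions

For inequality constraints in $\mathbb R^n$ and $C^1$ objectives, we found the weakest constraint qualification of each order and showed that it depends on the smoothness of the constraints only through the distinction between $C^p$ and $C^{p+1}$. For $p=2$ and $C^2$ constraints, directions and parabolas give the complete answer. For smoother constraints and even $p$, the KKT theorem can hold for topological reasons, with no common tangent direction. For $p=3$, arcs of exponential multiplicity may be needed. We also identified the exact range of the two-sided 2-regularity theorem of [1].

It remains to find the corresponding weakest conditions for problems with equality constraints and for problems in Banach spaces, where a perturbation such as $\theta_p$ need not be of class $C^p$.
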